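# The Price of the Wrong Corruption: Exact Query Exponents for Reusing a Frozen Denoiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** A denoiser pre-trained on unlabeled outputs learns to undo one kind of corruption. It is then frozen and used on tasks whose inputs lose information in a different way. We determine what this mismatch costs. For outputs of length $n$ and token-wise corruptions, matching the downstream Bayes posterior takes $e^{c^\star n+o(n)}$ black-box calls in the worst case over output distributions, and we give a single-letter formula for $c^\star$. For denoisers that reliably solve their own task, the exponent is exactly the *unique information* of the corruption relative to the task. The upper bound uses no labeled data, and the lower bound survives arbitrary fine-tuning of a subexponential-size base predictor. The formula also covers diffusion models, where one noise level achieves the same exponent as all levels together, and it has a closed form for linear inverse problems.

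## 1 Introduction

In structured prediction, valid outputs such as programs are plentiful, while input-output pairs are scarce. Xie et al. (2020) exploit this with *composed fine-tuning*. They pre-train a denoiser on synthetically corrupted outputs, freeze it, and train a base predictor to feed it. When the denoiser is an exact projection onto the valid set, they prove that the base predictor can be far simpler than a direct predictor.

A learned denoiser, however, is only known to work on the corruption it was trained on. Xie et al. ask how this choice affects fine-tuning, suggest that the base predictor can adapt to it, and leave the effect of the pre-training objective open. The same issue arises whenever a diffusion model is reused for an inverse problem. There, cryptographic hardness results show that the cost can be exponential (Gupta et al., 2024), but they do not determine how it depends on the corruption and the task.

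We determine this dependence for token-wise corruptions and tasks. Let $A$ be the pre-training corruption, and let $B$ be the channel that relates an output to its downstream input. The unique information $U(A\setminus B)$ of Bertschinger et al. (2014) measures what $A$ reveals about a token that $B$ does not. Our main result (Theorem 1) is that the number of calls needed to turn a denoiser for $A$ into one for $B$ has exponent

$$\max\{U(A\setminus B),\ U(B\setminus A)\},$$

unless exhaustive search is cheaper. The upper bound allows arbitrary dependence among the output tokens.

We draw three further conclusions.

- **Adaptation has a sharp limit.** For a denoiser that reliably undoes its own corruption, the exponent is $U(A\setminus B)$ (Theorem 2). With one call, as in composed fine-tuning, either a token-wise base predictor always suffices or some valid set forces exponential size.
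- **Annealing does not improve the worst-case exponent.** Given denoisers at every noise level, it is optimal to use only the level that destroys as much information as the task does (Corollary 2).
- **Linear inverse problems have a closed-form cost** (Theorem 3). For inpainting from a fraction $\alpha$ of the coordinates, the optimal exponent is $1-\alpha$ times that of rejection sampling.

## 2 Setup

An output is a string $Y\in\Sigma^n$ over a finite alphabet, drawn from a prior $\mu$ whose support $\mathcal V$ is the *valid set*. We fix a token distribution $P$ with full support. A *channel* maps a token to a random element of a standard Borel space, and acts independently on the positions of a string. Masking, substitution and Gaussian noise on token embeddings are examples.

The downstream input $X$ is obtained by passing $Y$ through a channel $B$. Pre-training uses a nonempty, possibly infinite, family $\mathcal A$ of channels. For each $A\in\mathcal A$ we have a frozen denoiser $D_A(y\mid z)$, and $Z$ denotes the result of passing $Y$ through $A$. The predictor knows $P$, $B$ and $\mathcal A$. An *instance* consists of $\mu$ and the denoisers.

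**Accurate instances.** An instance is *$\varepsilon$-accurate* if:

1. with probability at least $1-\varepsilon$, every token frequency of $Y$ is within $\varepsilon$ of its value under $P$;
2. for each $A\in\mathcal A$, with probability at least $1-\varepsilon$, we have $D_A(Y\mid Z)\ge e^{-\varepsilon n}\mu(Y\mid Z)$.

Every stationary ergodic source with marginal $P$ satisfies condition 1 for large $n$. By Markov's inequality, condition 2 holds if the denoiser's excess cross-entropy is at most $\varepsilon^2n-1$. It therefore asks only for a small pre-training loss gap per token.

**Base predictors.** A base predictor is a randomized algorithm with unlimited computation that maps $X$ to an output $\hat Y$. It accesses the instance through adaptive *calls*. One call does one of the following, for arguments of the predictor's choice:

- draws from $D_A(\cdot\mid z)$;
- evaluates $D_A(y\mid z)$;
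- evaluates the *score* of $y$, which is $\mu(y)$ times an unknown positive constant.

For uniform $\mu$ the score is a validity check, such as a compiler. The *error* of a predictor is the total variation distance between the laws of $(X,\hat Y)$ and $(X,Y)$.

**Fine-tuning.** An *$(S,T)$-architecture*, for integers $S,T\ge1$, is a family of $2^S$ base predictors that each make at most $T$ calls. Fine-tuning sets the $S$ parameter bits. Our lower bounds let it do so with complete knowledge of the instance.

## 3 A mismatched corruption forces the base predictor to guess

Suppose that the task flips each bit of $Y$ with probability $p<1/2$, while the denoiser fills in masked bits at rate $\beta\ge2p$. To give the denoiser a familiar input, the base predictor must mask every flipped position. A random mask does this with probability

$$\binom{\beta n}{pn}\Big/\binom{n}{pn}=2^{-n(h_2(p)-\beta h_2(p/\beta))+o(n)},$$

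where $h_2$ is the binary entropy. Raising $\beta$ makes the guess easier. It also leaves the denoiser with more valid completions, most of which disagree with $X$. So there are two costs: finding a good input for the denoiser, and finding a good output among its answers.

To measure these costs in general, draw one token $\mathsf y\sim P$, and let $\mathsf z$ and $\mathsf x$ be its outputs under $A$ and $B$. Using natural logarithms, define

$$H(A)=H(\mathsf y\mid\mathsf z),\qquad I(A)=H(\mathsf y)-H(A),\qquad H(A,B)=\sup H(\mathsf y\mid\mathsf x,\mathsf z).$$

The supremum is over *couplings*, meaning joint laws with the prescribed $(\mathsf y,\mathsf x)$ and $(\mathsf y,\mathsf z)$ marginals. We assume $I(B)>0$ throughout. The unique information is

$$U(A\setminus B)=H(B)-H(A,B)=\inf I(\mathsf y;\mathsf z\mid\mathsf x),$$

and we set

$$d(A,B)=\max\{U(A\setminus B),U(B\setminus A)\}=U(A\setminus B)+\big(I(B)-I(A)\big)_+ .\tag{1}$$

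## 4 Coupled resampling

Fix $A\in\mathcal A$ and a coupling, and write $D=D_A$. Let $Q$ be the *reference law* of $(Y,X,Z)$, under which the $n$ positions are independent copies of the coupling. All conditionals of $Q$ are known product distributions. Put $g(y)=\mu(y)/Q(y)$.

On input $x$, *coupled resampling* with parameters $N$ and $m$ does the following.

1. **Guess.** Draw $z_1,\dots,z_N$ independently from $Q(dz\mid x)$.
2. **Screen.** For each $i$, draw $m$ outputs $y$ from $D(\cdot\mid z_i)$. Let $\hat g_i$ be the average of $g(y)Q(y\mid z_i)/D(y\mid z_i)$ over these draws.
3. **Select.** Draw $N$ pairs independently from $q(i,y)=\hat g_iD(y\mid z_i)/\sum_l\hat g_l$. Choose one with probability proportional to $g(y)Q(y\mid x,z_i)/q(i,y)$, and return its $y$.

If a normalizing sum vanishes, the output is arbitrary. The unknown constant in the score cancels. In particular, no score calls are needed if $\mu$ is uniform and the denoiser returns only valid strings.

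If every guess received as many calls as the correct guess may need, the two costs of Section 3 would multiply. Screening allocates calls in proportion to the estimated evidence for each guess. We show that, for every prior, this allocation pays only the larger of the two costs.

## 5 Unique information determines the cost of a frozen denoiser

### 5.1 Main result

**Theorem 1.** *Let $\gamma>0$ and*

$$c^\star=\min\Big\{H(B),\ \inf_{A\in\mathcal A}d(A,B)\Big\}.$$

*(a) There is $\varepsilon>0$ such that, for all large $n$, a single base predictor with at most $e^{n(c^\star+\gamma)}$ calls has error at most $\gamma$ on every $\varepsilon$-accurate instance. It uses at most one member of $\mathcal A$.*

*(b) Let $\varepsilon>0$ and let $n$ be large. For every $(S,T)$-architecture with*

$$ST\le e^{n(c^\star-\gamma)}\qquad\text{and}\qquad S\le e^{n(I(B)-\gamma)},$$

*there is an $\varepsilon$-accurate instance on which some function of $X$ equals $Y$ with probability at least $1-\varepsilon$, but every member of the architecture outputs $Y$ with probability at most $\varepsilon$. Hence every member has error at least $1-3\varepsilon$. In this instance $\mu$ is uniform on $\mathcal V$, and the denoisers return only valid strings.*

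All proofs are in Appendix A. The term $H(B)$ is the cost of ignoring the denoiser and scoring every plausible output. The second condition in (b) prevents the predictor from memorizing $\mathcal V$.

### 5.2 Denoisers that solve their own task

Call an instance *$\varepsilon$-reliable* if it satisfies condition 1 and a draw from $D_A(\cdot\mid Z)$ equals $Y$ with probability at least $1-\varepsilon$. For these instances only the first cost remains.

**Theorem 2.** *Let $\mathcal A=\{A\}$ with $I(A)>0$. Theorem 1 holds with "reliable" in place of "accurate", with $c^\star=U(A\setminus B)$, and with $\min\{I(A),I(B)\}$ in place of $I(B)$. The denoiser in (b) is a deterministic map into $\mathcal V$.*

We say that $A$ is a *degradation* of $B$ if it equals $B$ followed by another channel (Blackwell, 1953).

**Corollary 1.** *Let $A$ and $B$ have finite output alphabets, and allow one call to a reliable denoiser. If $A$ is a degradation of $B$, a fixed token-wise base predictor recovers $Y$ with probability at least $1-\varepsilon$ on every $\varepsilon$-reliable instance. Otherwise, any architecture that recovers $Y$ with probability greater than $\varepsilon$ on all such instances needs $S=e^{\Omega(n)}$.*

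### 5.3 Denoisers at every noise level

A diffusion model supplies a *nested* family: of any two corruptions, one is a degradation of the other.

**Corollary 2.** *If $\mathcal A$ is nested and contains $A^\star$ with $H(A^\star)=H(B)$, then $c^\star=H(B)-H(A^\star,B)$. Coupled resampling at the single level $A^\star$ attains this exponent.*

For comparison, rejection sampling from unconditional generations uses the pure-noise level and has exponent $I(B)$.

**Masking and substitution.** Take uniform $P$ in the example of Section 3, and measure entropy in bits. Fano's inequality gives $H(A,B)\le\beta h_2(p/\beta)$, with equality when all flips fall on masked positions. The matched rate is $\beta=h_2(p)$, so

$$c^\star=h_2(p)\big(1-h_2(p/h_2(p))\big).$$

At $p=0.11$ this is about $0.12$, against $0.5$ for rejection sampling. Since $d$ is symmetric, solving the matched masking task with substitution denoisers has the same cost.

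**Systematically missing fields.** Let each token be a block of $k$ uniform symbols from an alphabet of size $b$. Suppose that the input shows a fixed fraction $\alpha$ of the fields, as when pseudocode always omits types. If pre-training masks symbols independently at every rate, the matched level keeps a fraction $\alpha$. Then $H(A^\star,B)=k(1-\alpha)^2\log b$, so $c^\star=k\alpha(1-\alpha)\log b$.

### 5.4 Linear inverse problems

Now let $Y=(Y_{(1)},\dots,Y_{(k)})$ with each block in $\mathbb R^n$ and $k$ fixed. The prior and the distributions $D_A(\cdot\mid z)$ are finitely supported. The task and the corruptions are

$$X_{(j)}=\sqrt{s_j}\,Y_{(j)}+\xi_j,\qquad Z=\sqrt t\,Y+\xi\quad(t\ge0),$$

with standard Gaussian noise and fixed $s_j\ge0$, not all zero. After a rotation, this is any linear measurement whose singular values are $\sqrt{s_j}$, each with multiplicity $n$. Condition 1 now asks that every $\|Y_{(j)}\|^2/n$ be within $\varepsilon$ of $1$.

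**Theorem 3.** *Let $\lambda_j=\log(1+s_j)$, and let $\bar\lambda$ be the mean of the $\lambda_j$. Both parts of Theorem 1 hold with*

$$c^\star=\frac14\sum_{j=1}^k|\lambda_j-\bar\lambda|,\qquad I(B)=\frac12\sum_{j=1}^k\lambda_j .$$

*The upper bound uses only the level $t=e^{\bar\lambda}-1$.*

For inpainting from a fraction $\alpha$ of the coordinates at signal-to-noise ratio $s$, the exponent per coordinate is $\frac12\alpha(1-\alpha)\log(1+s)$.

## 6 Related work and discussion

**Reusing denoisers.** Plug-and-play priors (Venkatakrishnan et al., 2013), diffusion guidance (Chung et al., 2023) and twisted particle methods (Wu et al., 2023) all apply a frozen denoiser to a new observation model. Bruna and Han (2024) give conditions under which this is tractable. The closest hardness result is that of Gupta et al. (2024). They prove superpolynomial hardness of diffusion posterior sampling from one-way functions, and exponential hardness from a stronger assumption. Their result applies to algorithms that can read the network. Ours is black-box, but it is unconditional and gives the exact exponent for every family of token-wise corruptions.

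**Unique information.** Bertschinger et al. (2014) defined $U$ and showed that it vanishes exactly under degradation. It bounds one-way secret key rates (Rauh et al., 2019). The same minimization over couplings appears in Sato's (1978) broadcast bound, which Tian and Shamai (2025) use to interpret the associated synergy. We know of no earlier result identifying $U$ as an exact query exponent.

**Techniques.** The guessing step is channel simulation by random covering (Cuff, 2013). In the example of Section 3, it is the decoding algorithm of Prange (1962). Screening follows the auxiliary particle filter (Pitt and Shephard, 1999), and our analysis plants a true particle as in Andrieu et al. (2010). Lemma 2 is a standard importance sampling estimate (see Chatterjee and Diaconis, 2018). We handle trained parameters with the direct-product approach to advice (Impagliazzo and Kabanets, 2010; Impagliazzo, 2011). The new ingredients are the prior-independent bound on the screening step and a single hard instance that defeats all corruptions at once.

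**The accuracy assumption.** By Lemma 2(b), $\lceil e^{2\varepsilon n}\rceil$ draws turn an $\varepsilon$-accurate denoiser into a sampler within $\varepsilon+e^{-\varepsilon n}$ of the posterior in average total variation. Theorem 1(b) holds for every $\varepsilon$, so providing these samplers at unit cost does not change $c^\star$.

Exactness on *every* input is a different assumption, and the lower bound does not cover it. For $\pm1$ tokens, the posterior under bit flips equals the Gaussian posterior at a suitable atypical $z$, so one exact call would suffice. A small pre-training loss gives no control at such a $z$.

## 7 Conclusion

The worst-case cost of reusing a frozen denoiser is set by the information that its corruption and the downstream task do not share. Neither subexponential-size fine-tuning nor annealing lowers the exponent, while choosing a closer corruption does. Exact exponents remain open for channels with memory, such as insertions and deletions, and for denoisers that are correct on every input.

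## A Proofs

We first prove lower and upper bounds that apply to both output spaces. We then check their hypotheses for discrete and real-valued outputs. In the real-valued case, $Q(y)$ and $Q(y\mid\cdot)$ are Gaussian densities.

Given a coupling, generate $(X,Z)$ from $Y\sim\mu$ position by position. The true law of $(Y,X,Z)$ is then $g(y)Q(y\mid x,z)Q(dx,dz)$. Define

$$g(z)=\sum_yg(y)Q(y\mid z),\qquad g(x,z)=\sum_yg(y)Q(y\mid x,z).$$

These are the densities of the true marginals with respect to $Q$. Bayes' rule reads

$$\mu(y\mid z)=g(y)Q(y\mid z)/g(z).\tag{2}$$

### A.1 Lower bound on the number of calls

An *$\eta$-candidate system* consists, for each large $n$, of a set $\mathcal Y_0$ of outputs, a set $\mathcal G$ of pairs $(x,y)$, and sets $C_A(z)\subseteq\mathcal Y_0$, with the following properties.

- **(C1)** $Q(Y\in\mathcal Y_0)\to1$ and $Q((X,Y)\in\mathcal G)\to1$. Every $y\in\mathcal Y_0$ meets the requirement in condition 1 with tolerance $\eta$.
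- **(C2)** Given $Y=y\in\mathcal Y_0$, with probability $1-o(1)$ uniformly in $A$ and $y$, we have $y\in C_A(Z)$ and $Q(y\mid Z)\le e^{n(I(A)+\eta)}Q(y)$.
- **(C3)** $Q(Y\in C_A(z))\le e^{-n(I(A)-\eta)}$ for all $A,z$. The family of all sets $C_A(z)$ has VC dimension $O(n)$.
- **(C4)** For all $x,A,z,y$,

$$Q\big(Y\in C_A(z),\,(x,Y)\in\mathcal G\mid x\big)\le e^{-n(U(A\setminus B)-\eta)},$$

$$Q\big(Y=y,\,(x,Y)\in\mathcal G\mid x\big)\le e^{-n(H(B)-\eta)}.$$

We use two classical facts.

*Shannon's random coding theorem.* If $R<I(B)$ and $\lceil e^{nR}\rceil$ codewords are drawn independently from $P^n$, then the index of a uniformly chosen codeword can be decoded from its $B$-output with expected error $o(1)$.

*The relative VC inequality* (Boucheron et al., 2005, Theorem 5.1). Let $\nu_M$ be the empirical measure of $M$ independent draws from $\nu$. With probability at least $1-\delta$, every set $F$ in a class with growth function $\Gamma$ satisfies

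$$\nu_M(F)-\nu(F)\le2\sqrt{\nu_M(F)\log(4\Gamma(2M)/\delta)/M}.$$

**Lemma 1.** *If an $\eta$-candidate system exists for every $\eta>0$, then part (b) of Theorems 1 and 2 holds.*

*Proof.* We start with Theorem 1. Decreasing $\gamma$ only strengthens the claim, so assume $\gamma<I(B)$. Set

$$R=I(B)-\gamma/4,\qquad M=\lceil e^{nR}\rceil,\qquad\eta=\min\{\gamma/8,\varepsilon/3\}.$$

**The instance.** Draw independent *secrets* $\omega_j=(y^j,a_j)$ for $j\le M$, where the codeword $y^j\sim P^n$ and the address $a_j\sim\mathrm{Unif}[0,1)$ are independent. Fix $\lceil M/n\rceil$ distinct outputs in advance, called *fillers*. Let $\mathcal V$ consist of the codewords and fillers. Let $\mu$ be uniform on $\mathcal V$, with score $\mathbf 1[y\in\mathcal V]$.

For each $A$, divide $[0,1)$ into

$$L_A=\big\lceil M\min\{1,e^{-n(I(A)-\eta)}\}\big\rceil$$

equal intervals, called *slots*. Since $L_A\le M$, we can assign a filler to each slot so that each filler serves at most $n$ slots. Given $z$, the *list* of a slot consists of the indices $j$, in increasing order, with $y^j\in C_A(z)$ and $a_j$ in that slot.

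To draw from $D_A(\cdot\mid z)$, choose a slot and a rank in $\{1,\dots,n^3\}$ uniformly. Return the codeword at that rank in the list. If the list is too short, return the slot's filler.

With probability $1-o(1)$, the secrets lie in an event $\mathcal E$ on which the following hold.

1. Every list has length at most $n^3$. Indeed, the sets $C_A(z)\times\text{slot}$ have measure at most $1/M$ and VC dimension $O(n)$. The relative VC inequality bounds all their counts by $O(n\log M)=O(n^2)$.
2. A uniform index $J$ can be decoded from the $B$-output of $y^J$ with error $o(1)$.
3. All but $o(M)$ codewords lie in $\mathcal Y_0$.

Property 2 forces at least $(1-o(1))M$ codewords to be distinct. So $\mu$ is within $o(1)$ of the law of $y^J$ in total variation, and some function of $X$ equals $Y$ with probability $1-o(1)$.

**Accuracy.** Work on $\mathcal E$. Condition 1 follows from (C1). By (C2), with probability $1-o(1)$ uniformly in $A$, the output $Y$ is a codeword in $C_A(Z)$, and then $D_A(Y\mid Z)\ge1/(n^3L_A)$.

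Since $\mathbb E[1/g(Z)]\le1$, we have $g(Z)\ge1/n$ with probability at least $1-1/n$. By (2) and (C2), with probability $1-o(1)$,

$$\mu(Y\mid Z)\le\min\{1,\ 2ne^{n(I(A)+\eta)}/M\}.$$

Using $L_A\le1+Me^{-n(I(A)-\eta)}$, we obtain

$$\frac{\mu(Y\mid Z)}{D_A(Y\mid Z)}\le n^3(1+2ne^{2\eta n})\le e^{\varepsilon n}.$$

Thus the instance is $\varepsilon$-accurate for large $n$.

**From calls to probes.** A *probe* names a set $F$ of the form $C_A(z)\times\text{slot}$ or $\{y\}\times[0,1)$. Its answer is the collection of all $(j,\omega_j)$ with $\omega_j\in F$. A denoiser draw or a score call can be simulated with one probe. On $\mathcal E$,

$$n^3L_AD_A(y\mid z)=\mathbf 1[y\in C_A(z)]\,\big|\{j:y^j=y\}\big|+\sum_{\text{slots served by }y}(n^3-\text{list length})_+ ,$$

so an evaluation takes at most $n+1$ probes. We use these simulation rules whether or not $\mathcal E$ holds. We also end each run by probing $\{\hat Y\}\times[0,1)$. A run then uses at most $T'=(n+1)T+1$ probes.

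For each $j$, independently draw a $B$-output $x^j$ of $y^j$ and the random coins for one run. We have $L_A\ge e^{n(R-I(A))_+}$. So (C4) and (1) show that every fixed probe $F$ satisfies

$$\Pr\big(\omega_j\in F,\ (x^j,y^j)\in\mathcal G\mid x^j\big)\le p_0:=e^{-n(c^\star-\gamma/4-\eta)}.\tag{3}$$

**Succeeding on many inputs.** Fix one predictor. Let $\chi_j$ indicate that $(x^j,y^j)\in\mathcal G$ and that the simulated run on $x^j$ returns $y^j$. We claim that every set $\mathcal J$ of $r$ indices satisfies

$$\Pr(\chi_j=1\text{ for all }j\in\mathcal J)\le(rT'p_0)^r.\tag{4}$$

Condition on all inputs, all coins, and the secrets outside $\mathcal J$. The secrets in $\mathcal J$ remain independent. Perform their $r$ runs in sequence. If all succeed, each $\omega_j$ with $j\in\mathcal J$ lies in some probe. Let $\tau_j\le rT'$ be the time of the first such probe.

Fix a possible vector $(\tau_j)$. On the event that these are the first hitting times, all answers before time $\tau_j$ are determined by the secrets $\omega_i$ with $\tau_i<\tau_j$. Hence the probe at time $\tau_j$ is a fixed function $F_j$ of those secrets. Success with these times implies $\omega_j\in F_j$ and $(x^j,y^j)\in\mathcal G$ for every $j\in\mathcal J$. Integrating out the secrets in decreasing order of $\tau_j$ and applying (3) bounds this probability by $p_0^r$. Summing over at most $(rT')^r$ vectors proves (4).

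**Trained parameters.** Take $r=S+n$, which is at most $M/n$ for large $n$. Apply Markov's inequality to $\binom{\sum_j\chi_j}{r}$. By (4),

$$\Pr\Big(\sum_j\chi_j\ge M/n\Big)\le\frac{\binom Mr(rT'p_0)^r}{\binom{\lceil M/n\rceil}{r}}\le(e\,n\,rT'p_0)^r\le2^{-r}.$$

The last step uses $rT'\le(n+2)^2ST$ and $STp_0\le e^{-5\gamma n/8}$. A union bound over the $2^S$ predictors gives

$$\mathbb E\max_{\text{predictors}}\frac1M\sum_j\chi_j\le\frac1n+2^{-n}.$$

By (C1) and Markov's inequality, some realization of the secrets in $\mathcal E$ makes every predictor recover $y^J$ with probability $o(1)$. The same then holds for $Y\sim\mu$. This proves Theorem 1(b).

**Reliable denoisers.** For Theorem 2, assume $\gamma<\min\{I(A),I(B)\}$ and take $R=\min\{I(A),I(B)\}-\gamma/4$. Then $L_A=1$ for large $n$. Let the denoiser return the first codeword in its single list, or the filler if the list is empty. One probe determines its behavior at $z$.

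By (C2), the true codeword is in the list with probability $1-o(1)$. By (C3), another codeword is in the list with probability at most $Me^{-n(I(A)-\eta)}=o(1)$. Thus the instance is $\varepsilon$-reliable with probability $1-o(1)$ over the secrets. Since $U(A\setminus B)\le H(B)$, inequality (3) holds with $c^\star=U(A\setminus B)$. The rest of the proof is unchanged. ∎

### A.2 Upper bound on the number of calls

**Lemma 2.** *Let $\pi$ and $q$ be probability measures, and let $w=d\pi/dq$, with $w=\infty$ on the singular part of $\pi$. Draw $\zeta_1,\dots,\zeta_N$ independently from $q$.*

*(a) For every $K>0$, $\ \mathbb E\big(1-\frac1N\sum_iw(\zeta_i)\big)_+\le\pi(w>K)+\sqrt{K/N}$.*

*(b) If the measures are discrete, selecting one draw with probability proportional to $w$ gives a law within $\mathbb E_\pi\min\{1,w/N\}$ of $\pi$ in total variation.*

*Proof.* Under $q$, the variable $w\mathbf 1[w\le K]$ has mean $1-\pi(w>K)$ and variance at most $K$. This gives (a).

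For (b), fix $\zeta$ with $0<w(\zeta)<\infty$. Since $\mathbb E_qw\le1$, Jensen's inequality shows that $\zeta$ is selected with probability at least

$$Nq(\zeta)\frac{w(\zeta)}{w(\zeta)+N}\ge\pi(\zeta)\Big(1-\frac{w(\zeta)}N\Big).$$

Summing the deficits proves (b). ∎

Under the true law, define

$$u=\frac{Q(Y\mid X,Z)}{Q(Y\mid X)},\qquad v=\frac{Q(Y\mid X,Z)}{Q(Y\mid Z)},\qquad\rho=\frac{\mu(Y\mid Z)}{D(Y\mid Z)}.$$

**Lemma 3.** *Let $K,\kappa\ge1$ and $0<\delta<1$. Coupled resampling with $m=\lceil\kappa/\delta^2\rceil$ and $N=\lceil K\kappa/\delta^2\rceil$ makes $O(K\kappa^2/\delta^4)$ calls. For every prior and denoiser, its error is at most*

$$\Pr(u>K)+\Pr(v>K)+3\Pr(\rho>\kappa)+6\delta.$$

*Proof.* The algorithm makes at most $3N(m+1)$ calls.

Consider a *planted* experiment. Draw the true triple $(Y,X,Z)$ and a uniform index $i^*\le N$. Set $z_{i^*}=Z$, draw the other guesses from $Q(dz\mid X)$, and run steps 2 and 3.

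Given $(X,Y)$, the law of $Z$ has density $u$ with respect to $Q(dz\mid X)$. So the planted guesses have density $\frac1N\sum_iu(Y,X,z_i)$ with respect to the actual guesses. By Lemma 2(a), the two laws of $(X,Y,z_1,\dots,z_N)$ are within total variation distance

$$\Pr(u>K)+\sqrt{K/N}.\tag{5}$$

This is at most $\Pr(u>K)+\delta$. It remains to analyze the planted experiment.

With respect to $Q(dx)\prod_lQ(dz_l\mid x)$, the planted density of $(i^*,Y,X,z_1,\dots,z_N)$ at $(i,y,x,z_1,\dots,z_N)$ is $g(y)Q(y\mid x,z_i)/N$. Put $G=\sum_lg(x,z_l)$. The input and guesses therefore have density $G/N$. Given these and the screening values, $(i^*,Y)$ has law

$$\pi(i,y)=g(y)Q(y\mid x,z_i)/G.$$

Step 3 is exactly the procedure of Lemma 2(b) for $\pi$ and $q$. Its error is thus at most the expectation of $\min\{1,\pi(i^*,Y)/(Nq(i^*,Y))\}$, where we count $1$ if $q$ is undefined. By (2),

$$\frac{\pi(i^*,Y)}{q(i^*,Y)}=v\cdot\rho\cdot\frac{g(Z)}{\hat g_{i^*}}\cdot\frac{\sum_l\hat g_l}{G}.\tag{6}$$

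Given $Z$, the ratio $\hat g_{i^*}/g(Z)$ is an average of $m$ importance weights $\mu(y\mid Z)/D(y\mid Z)$. Lemma 2(a) and Markov's inequality show that the third factor in (6) exceeds $2$ with probability at most $2\Pr(\rho>\kappa)+2\delta$.

For the last factor, note that $\mathbb E[\hat g_l\mid z_l]\le g(z_l)$. Changing measure cancels $G$:

$$\mathbb E_{\text{planted}}\frac{\sum_l\hat g_l}{G}\le\mathbb E_Q\Big[\frac GN\cdot\frac{\sum_lg(z_l)}G\,;\ G>0\Big]\le\mathbb E_Q\,g(Z)=1.$$

So this factor exceeds $1/\delta$ with probability at most $\delta$, whatever the prior.

Outside these two events and the events $v>K$ and $\rho>\kappa$, the ratio (6) is at most $2K\kappa/\delta\le2\delta N$. Adding the error terms to (5) proves the lemma. ∎

### A.3 Discrete outputs

We first record a concentration estimate. Take any channel, with single-token output $\mathsf w$ and string output $W$. Since $p\log^2p\le1$ on $[0,1]$, we have $\mathbb E\log^2Q(\mathsf y\mid\mathsf w)\le|\Sigma|$. Conditioning on $\mathsf y=a$ increases this bound by at most a factor $1/P(a)$. Hence, if every token frequency of $y$ is within $\tau$ of $P$, then given $Y=y$,

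$$-\tfrac1n\log Q(y\mid W)\ \text{ has mean within }C\tau\text{ of }H(\mathsf y\mid\mathsf w)\text{ and variance at most }C/n.\tag{7}$$

Here $C$ depends only on $P$.

**Lemma 4.** *If $A'$ is a degradation of $A$, then*

$$0\le H(A',B)-H(A,B)\le H(A')-H(A).$$

*Proof.* Degrading $\mathsf z$ in any coupling of $A$ and $B$ gives the first inequality.

For the second, take a coupling $(\mathsf y,\mathsf x,\mathsf z')$. Draw $\mathsf z$ given $(\mathsf y,\mathsf z')$, conditionally independently of $\mathsf x$, so that $\mathsf y\to\mathsf z\to\mathsf z'$ has the law of the degradation. Then

$$H(\mathsf y\mid\mathsf x,\mathsf z')-H(\mathsf y\mid\mathsf x,\mathsf z)\le I(\mathsf y;\mathsf z\mid\mathsf x,\mathsf z')\le I(\mathsf y,\mathsf x;\mathsf z\mid\mathsf z').$$

The right side equals $I(\mathsf y;\mathsf z\mid\mathsf z')=H(A')-H(A)$. ∎

**Lemma 5.** *For finite $\Sigma$, an $\eta$-candidate system exists for every $\eta>0$.*

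*Proof.* Put $\theta=\eta/5$. Partition the simplex of distributions on $\Sigma$ into finitely many convex cells, on each of which entropy varies by at most $\theta$. Replace each channel output by the cell containing its posterior under $P$. This gives degradations $\bar A$ and $\bar B$ on one fixed finite alphabet, with $H(\bar A)\le H(A)+\theta$ and $H(\bar B)\le H(B)+\theta$. Two applications of Lemma 4 give

$$H(\bar A,\bar B)\le H(A,B)+2\theta.\tag{8}$$

Let $\tau\le\eta$ be small, depending only on $P$ and the partition. Call $(y,z)$ *typical* if the empirical law of the pairs $(y_i,\bar z_i)$ is within $\tau$, in every entry, of the law of $(\mathsf y,\bar{\mathsf z})$. Define typical $(y,x)$ in the same way. Let $\mathcal Y_0$ consist of the strings with token frequencies within $\tau/2$ of $P$, and set

$$C_A(z)=\{y\in\mathcal Y_0:(y,z)\text{ is typical}\},$$

$$\mathcal G=\{(x,y):(y,x)\text{ is typical and }Q(y\mid x)\le e^{-n(H(B)-\theta)}\}.$$

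Chebyshev's inequality and (7) give (C1) and (C2). The second bound in (C4) holds by definition.

We use the standard type bounds: there are polynomially many joint types, and the number of strings having a given joint type with a fixed string is at most the exponential of $n$ times that type's conditional entropy.

For small $\tau$ and large $n$, uniform continuity of entropy gives $|C_A(z)|\le e^{n(H(A)+3\theta)}$. Also $Q(y)\le e^{-n(H(\mathsf y)-\theta)}$ on $\mathcal Y_0$. Together these give the measure bound in (C3). Each $C_A(z)$ is determined by $\bar z$ and a bounded number of integer intervals in $\{0,\dots,n\}$. So there are only $e^{O(n)}$ such sets, which gives the VC bound.

For the first bound in (C4), let $\nu$ be the joint type of $(y,\bar x,\bar z)$, where both pairs are typical. Write $P_{\mathsf y\bar{\mathsf x}}$ and $P_{\mathsf y\bar{\mathsf z}}$ for the prescribed pair laws. On the support of $\nu$, define

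$$\nu_0=\nu\cdot\min\{1,\ P_{\mathsf y\bar{\mathsf x}}/\nu_{\mathsf y\bar{\mathsf x}},\ P_{\mathsf y\bar{\mathsf z}}/\nu_{\mathsf y\bar{\mathsf z}}\}.$$

This removes mass $O(\tau)$ and leaves both pair marginals below their targets. The two deficits have the same $\mathsf y$-marginal. Join them conditionally independently given $\mathsf y$, and add the result to $\nu_0$. We obtain an exact coupling of $\bar A$ and $\bar B$ within $O(\tau)$ of $\nu$.

By uniform continuity and (8), for small $\tau$ we have $H_\nu(\mathsf y\mid\bar{\mathsf x},\bar{\mathsf z})\le H(A,B)+3\theta$, uniformly in $A$. Thus at most $e^{n(H(A,B)+4\theta)}$ strings are typical with both $x$ and $z$. Multiplying by the bound on $Q(y\mid x)$ in $\mathcal G$ proves (C4). ∎

*Proof of Theorem 1.* Lemmas 1 and 5 give (b). For (a), assume $\gamma<1$.

Suppose first that $c^\star=\inf_Ad(A,B)$. Choose $A$ and a coupling with

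$$\max\{H(A),H(B)\}-H(\mathsf y\mid\mathsf x,\mathsf z)\le c^\star+\gamma/4.$$

Put $K=e^{n(c^\star+\gamma/2)}$, $\kappa=e^{\varepsilon n}$ and $\delta=\gamma/12$. For sufficiently small $\varepsilon\le\gamma/12$, estimate (7) shows that $\Pr(u>K)$ and $\Pr(v>K)$ are each at most $\varepsilon+o(1)$. Accuracy gives $\Pr(\rho>\kappa)\le\varepsilon$. By Lemma 3, the error is at most $5\varepsilon+\gamma/2+o(1)\le\gamma$. The number of calls is $O(e^{n(c^\star+\gamma/2+2\varepsilon)})$, as required.

If instead $c^\star=H(B)$, draw $\lfloor e^{n(H(B)+\gamma)}\rfloor$ strings from $Q(y\mid x)$ and select one with weights $g(y)$. The importance ratio at $Y$ is $\mu(Y\mid X)/Q(Y\mid X)\le1/Q(Y\mid X)$. For small $\varepsilon$, (7) bounds this by $e^{n(H(B)+\gamma/2)}$ with probability at least $1-\varepsilon-o(1)$. Lemma 2(b) finishes the proof. ∎

*Proof of Theorem 2.* Lemmas 1 and 5 give (b). For (a), choose a coupling with $I(\mathsf y;\mathsf z\mid\mathsf x)\le c^\star+\gamma/8$. Draw $N=\lceil e^{n(c^\star+\gamma/2)}\rceil$ guesses from $Q(dz\mid x)$ and denoise each once. Let $\mathcal L$ be the set of results. Return $y\in\mathcal L$ with probability proportional to $g(y)Q(y\mid x)$. This uses at most $2N$ calls.

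The output law is $\mu(\cdot\mid X)$ conditioned on $\mathcal L$. Since $\mathcal L$ is independent of $Y$ given $X$, the error is at most

$$\mathbb E[1-\mu(\mathcal L\mid X)]=\Pr(Y\notin\mathcal L).$$

In the planted experiment, reliability bounds this probability by $\varepsilon$. Applying (5) and (7) with $K=e^{n(c^\star+\gamma/4)}$ bounds it by $2\varepsilon+o(1)$ in the actual experiment, provided $\varepsilon$ is small. ∎

*Proof of Corollary 1.* If $A$ is a degradation of $B$, apply the degrading channel to $X$ and call the denoiser.

Otherwise, compactness shows that the infimum defining $U(A\setminus B)$ is attained. It cannot be zero, because $I(\mathsf y;\mathsf z\mid\mathsf x)=0$ would exhibit a degradation. Also $I(A)>0$, since a channel that ignores its input is a degradation of every channel. Now apply Theorem 2(b) with $T=1$. ∎

*Proof of Corollary 2.* If $A^\star$ is a degradation of $A$, Lemma 4 gives

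$$d(A,B)\ge H(B)-H(A,B)\ge H(B)-H(A^\star,B).$$

If $A$ is a degradation of $A^\star$, it gives

$$d(A,B)\ge H(A)-H(A,B)\ge H(A^\star)-H(A^\star,B).$$

Both right sides equal $d(A^\star,B)$, which is at most $H(B)$. ∎

### A.4 Real-valued outputs

*Proof of Theorem 3.* Take $P=\mathcal N(0,I_k)$, and write $h(s)=\frac12\log\frac{2\pi e}{1+s}$. For one block $y\in\mathbb R^n$ and an observation $W=\sqrt s\,y+\xi$, the reference posterior satisfies

$$-\frac1n\log Q(y\mid W)=h(s)+\frac12\left(\frac{\|y-\sqrt s\,\xi\|^2}{n(1+s)}-1\right).\tag{9}$$

If $\|y\|^2/n$ is within $\tau\le1$ of $1$, then (9) has mean within $\tau/2$ of $h(s)$ and variance $O(1/n)$, uniformly in $s\ge0$. Write $\lambda=\log(1+t)$ for the corruption $A_t$.

**Upper bound.** Couple $X_{(j)}$ and $Z_{(j)}$ by generating the noisier one from the cleaner one. Their joint reference posterior is then the posterior at signal-to-noise ratio $\max\{s_j,t\}$. By (9), with probability at least $1-\varepsilon-o(1)$,

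$$\frac{\log u}n\le\frac12\sum_j(\lambda-\lambda_j)_++2k\varepsilon,\qquad\frac{\log v}n\le\frac12\sum_j(\lambda_j-\lambda)_++2k\varepsilon.$$

At $\lambda=\bar\lambda$, both right sides equal $c^\star+2k\varepsilon$. Lemma 3 gives (a), exactly as in the proof of Theorem 1.

**Lower bound.** Fix $\eta\in(0,1)$ and put $\theta=\eta/(2k)$. Define

$$\mathcal Y_0=\{y:\ |\,\|y_{(j)}\|^2/n-1|\le\theta\text{ for all }j\},$$

$$C_{A_t}(z)=\{y\in\mathcal Y_0:\ Q(y_{(j)}\mid z_{(j)})\ge e^{-n(h(t)+\theta)}\text{ for all }j\},$$

$$\mathcal G=\{(x,y):\ Q(y_{(j)}\mid x_{(j)})\le e^{-n(h(s_j)-\theta)}\text{ for all }j\}.$$

Equation (9) gives (C1) and (C2), with $I(A_t)=k(h(0)-h(t))=k\lambda/2$.

Each candidate set is the intersection of $\mathcal Y_0$ with a product of $k$ balls, so the family has VC dimension $O(n)$. Each ball has volume at most $e^{n(h(t)+\theta)}$, because a probability density is at least the reciprocal of this number on it. Since $Q(y)\le e^{-nk(h(0)-\theta)}$ on $\mathcal Y_0$, we obtain (C3).

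The blocks are independent under $Q(\cdot\mid x)$. So the first probability in (C4) is at most

$$\prod_j\min\{1,e^{n(h(t)-h(s_j)+2\theta)}\}\le e^{-n(U_t-\eta)},\qquad U_t=\frac12\sum_j(\lambda-\lambda_j)_+ .$$

The second probability in (C4) is zero.

The proof of Theorem 1(b) in Lemma 1 therefore applies with $U_t$ in place of $U(A_t\setminus B)$, and with the term $H(B)$ omitted. It gives the exponent

$$\inf_{t\ge0}\big[U_t+(I(B)-I(A_t))_+\big]=\frac12\inf_{\lambda\ge0}\max\Big\{\sum_j(\lambda-\lambda_j)_+,\ \sum_j(\lambda_j-\lambda)_+\Big\}.$$

The first sum is nondecreasing in $\lambda$, the second is nonincreasing, and they agree at $\bar\lambda$. Hence the exponent is $\frac14\sum_j|\lambda_j-\bar\lambda|=c^\star$. ∎
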